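# Partially vicious Brownian walkers and the Douglas–Kazakov transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian motions on a segment $[0,L]$, with periodic, absorbing or reflecting boundary conditions. They may cross, but are penalized at a rate $c$ per unit of collision local time. For $c=\infty$ they are non-intersecting, and their normalized reunion probabilities are Yang–Mills partition functions on the sphere. For finite $c$ they form the repulsive Lieb–Liniger gas in imaginary time, and the free fermion structure is lost. We take $c$ to be any fixed positive multiple of $\sqrt N$. We prove that, as $N\to\infty$, the reunion probabilities have a third order transition at a critical length proportional to $\sqrt N$, which we compute in terms of complete elliptic integrals. In a window of width $N^{-1/6}$ about this length they converge respectively to $\mathcal F_2$, $\mathcal F_1$ and $\mathcal F_2/\mathcal F_1$, where $\mathcal F_\beta$ are the Tracy–Widom distributions. In particular, for such $c$ the maximal height of $N$ penalized Brownian excursions has GOE Tracy–Widom fluctuations.

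## 1 Introduction

### 1.1 Background

Yang–Mills theory on a sphere has a third order phase transition at large $N$. It was found by Douglas and Kazakov [DK]; see [LM] for a proof. The partition function is that of a Coulomb gas on a lattice, and the transition occurs when the density of the gas reaches one particle per site.

Forrester, Majumdar and Schehr [FMS] identified these partition functions with normalized reunion probabilities of $N$ non-intersecting, or vicious, Brownian walkers on $[0,L]$. Periodic, absorbing and reflecting boundary conditions give the groups $\mathrm U(N)$, $\mathrm{Sp}(2N)$ and $\mathrm{SO}(2N)$. Near the transition these probabilities are governed by the Tracy–Widom distributions. If $\mathsf A_t$ is the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(x+y+t)$, these are [FS]
$$
\mathcal F_1(t)=\det(1-\mathsf A_t),\qquad \mathcal F_2(t)=\det(1-\mathsf A_t^2).\tag{1}
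$$
The three limits are $\mathcal F_2$, $\mathcal F_1$ and $\mathcal F_2/\mathcal F_1$, the last as corrected in [SMCF]. Rigorous analyses of the critical window are in [Li, BL, LW]. More recently, an external potential has been included in the limiting ensemble of lines [QR].

All of this work uses the fact that vicious walkers are free fermions. That is true only if every encounter is fatal. We ask what becomes of the transition, and of the Tracy–Widom laws, when the walkers can survive an encounter.

### 1.2 Statement of the problem and summary of new results

Take $N$ independent standard Brownian motions, and give their paths the weight
$$
\exp\Big(-c\sum_{i<j}\int_0^1\delta\big(x_i(\tau)-x_j(\tau)\big)\,d\tau\Big),\qquad 0<c<\infty.\tag{2}
$$
We call them *partially vicious*. Their ordered positions have a transition density $P^L_\tau(x,y)$. It is the heat kernel, on $0<x_1<\dots<x_N<L$, of the bosonic Lieb–Liniger Hamiltonian $H=-\frac12\sum_j\partial_j^2+c\sum_{i<j}\delta(x_i-x_j)$. As in [FMS], the normalized reunion probability is
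$$
\tilde R_N(L)=\lim_{\epsilon\to0}\frac{P_1^L(\epsilon x,\epsilon x)}{P_1^\infty(\epsilon x,\epsilon x)}.\tag{3}
$$

**Model I.** The boundary conditions are periodic, and $L=\infty$ means the whole line. We put $n=N$ and $\Lambda=L$.

**Model II.** Both ends are absorbing, and $L=\infty$ means the half-line. We put $n=2N$ and $\Lambda=2L$. Here $\tilde R_N(L)=\Pr(H_N\le L)$, where $H_N$ is the maximal height of $N$ independent Brownian excursions reweighted by (2).

**Model III.** Both ends are reflecting, and $L=\infty$ again means the half-line. We put $n=2N$ and $\Lambda=2L$.

In each model we set
$$
c=\gamma\sqrt n,\qquad \Lambda=\ell\sqrt n,\tag{4}
$$
with $\gamma\in(0,\infty)$ fixed. The length $1/c$ is then comparable to the spacing between walkers, so the bulk of the system is not close to free fermions.

Let $K$ and $E$ be the complete elliptic integrals with parameter $m$ (the squared modulus). Let $m\in(0,1)$ be the unique solution of
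$$
K^2\big[2(2-m)EK-3E^2-(1-m)K^2\big]=\frac{6\pi^4}{\gamma^2},\tag{5}
$$
and define the positive constants
$$
\ell_*=\gamma\Big(\frac{K\,(2E-(1-m)K)}{\pi^2}-\frac14\Big),\qquad
\sigma=\gamma^{-1/3}\Big(\frac{mK^2}{(K-E)^2}-1\Big)^{1/3}.\tag{6}
$$
Put $\vartheta(\lambda)=2\arctan(\lambda/\gamma)$ and $\kappa(\lambda)=\log(1+\gamma^2/\lambda^2)$. For probability measures $\nu$ on $\mathbb R$ define
$$
\mathcal E(\nu)=\frac12\int\lambda^2\,d\nu+\frac12\iint\kappa(\lambda-\lambda')\,d\nu\,d\nu,\tag{7}
$$
$$
\mathcal K_\ell=\{\nu:\ 2\pi\,d\nu\le(\ell+\vartheta'*\nu)\,d\lambda\}.\tag{8}
$$

**Summary of new results.**

**Theorem 1 (third order transition).** *Fix $\gamma,\ell>0$. In each of the three models*
$$
-\lim_{N\to\infty}\frac{\log\tilde R_N(L)}{Nn}=\phi(\ell):=\min_{\mathcal K_\ell}\mathcal E-\min\mathcal E.
$$
*The function $\phi$ is zero for $\ell\ge\ell_*$ and positive for $\ell<\ell_*$. Moreover*
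$$
\phi(\ell)\sim\frac{(\ell_*-\ell)^3}{12\,\sigma^3}\qquad\text{as }\ell\uparrow\ell_*.
$$

**Theorem 2 (double scaling limit).** *Fix $\gamma>0$ and $t\in\mathbb R$, and let $\Lambda=\ell_*\sqrt n+\sigma t\,n^{-1/6}$. Then*
$$
\lim_{N\to\infty}\tilde R_N(L)=\mathcal F(t):=\begin{cases}\mathcal F_2(t)&\text{in Model I},\\ \mathcal F_1(t)&\text{in Model II},\\ \mathcal F_2(t)/\mathcal F_1(t)&\text{in Model III}.\end{cases}
$$

**Corollary (maximal height).** *For $N$ Brownian excursions reweighted by (2), with $c=\gamma\sqrt{2N}$ and $\gamma>0$ fixed, the law of $\sigma^{-1}(2N)^{1/6}\big(2H_N-\ell_*\sqrt{2N}\big)$ converges to $\mathcal F_1$.*

As $\gamma\to\infty$, (6) gives $\ell_*\to2$ and $\sigma\to2^{-2/3}$, the values in [FMS]. As $\gamma\to0$ it gives $\ell_*\sim2(3\gamma/\pi^2)^{1/3}$ and $\sigma^3\sim2(3\pi^4\gamma)^{-1/3}$. Thus finite repulsion changes the critical length and the width of the window at leading order, but it does not change the limiting functions.

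To our knowledge these quantities have not been analysed at finite $c$. The closest work is that of Stéphan [St], who argued heuristically that $\mathcal F_2$ describes the last particle in the ground state of a trapped Lieb–Liniger gas. Other links between this gas and gauge theory appear in [GS, GMN], and in [FFP] for the attractive ground state.

We borrow three ideas:

- the conformal mapping solution of Hoppe's matrix integral [Ho, KKN];
- the Fredholm determinant of Baik and Liu [BL], which compares a discrete Hankel determinant with a continuous one;
- the comparison of a mean-field gas with a determinantal one, as in [GV, BGK].

The new difficulty is that the lattice of allowed momenta depends on the whole configuration. We straighten it by using the Bethe quantum numbers as coordinates. This creates an interaction among all the particles at once. We show that, once its mean-field part is removed, this interaction contributes asymptotically the same factor to the numerator and the denominator of (3).

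Section 2 writes $\tilde R_N$ in terms of a discrete Coulomb gas. Section 3 finds the critical length, and Section 4 proves the two theorems. The finite $N$ formula is derived in Appendix A and the determinantal estimates in Appendix B. Throughout, $C$ and $c_1$ denote positive constants independent of $N$, whose values may change.

## 2 Correspondence between the walkers and a discrete Coulomb gas

### 2.1 The exact formula

Let $\alpha$ run over the vectors in the table below, with $1\le i<j\le N$. The table also fixes three constants.

| Model | $\alpha$ | $\varrho$ | $\iota$ | $\chi$ |
|---|---|---|---|---|
| I | $e_j-e_i$ | $(N-1)/2$ | 0 | 0 |
| II | $e_j\pm e_i$ | 0 | 1 | 1 |
| III | $e_j\pm e_i$ | 0 | 1 | 0 |

Momenta $k\in\mathbb R^N$ and quantum numbers $I\in\mathbb R^N$ are related by the Bethe equations
$$
2\pi I=\Lambda k+\sum_\alpha2\arctan(\alpha\cdot k/c)\,\alpha.\tag{9}
$$
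The right side is the gradient of a uniformly convex function [YY], so $k\mapsto I$ is a diffeomorphism of $\mathbb R^N$. Let $J=\det(2\pi\,\partial I/\partial k)$.

**Proposition 1.** *For all $N$, $L$ and $c>0$,*
$$
\tilde R_N(L)=\frac{\sum_{I\in(\mathbb Z+\varrho)^N}\mathcal W}{\int_{\mathbb R^N}\mathcal W\,dI},\qquad
\mathcal W=\frac{e^{-|k|^2/2}}{J}\prod_jk_j^{2\chi}\prod_\alpha\frac{(\alpha\cdot k)^2}{(\alpha\cdot k)^2+c^2}.\tag{10}
$$

The proof is in Appendix A. As $c\to\infty$ one recovers the Yang–Mills sums of [FMS, SMCF], with the lattice shifted by $\frac12$ in Model I when $N$ is even.

### 2.2 Scaled variables

Put $\lambda=k/\sqrt n$, $y=I/n$ and $\omega=N/n$. Let $\nu$ and $\mu$ be the empirical probability measures of the $\lambda_j$ and of the $y_j$. In Models II and III we use the $n$ points $\pm\lambda_j$ and $\pm y_j$.

Let $\mathfrak m$ be either Lebesgue measure or $n^{-1}$ times counting measure on $n^{-1}(\mathbb Z+\varrho)$. Then (10) is the ratio of the two integrals $\int\mathcal W\,d\mathfrak m^{\otimes N}$. In the rest of this section $\ell$ stays in a compact subset of $(0,\infty)$ and $n$ is large.

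With $\varepsilon=\iota/n$, equation (9) becomes
$$
y_j=Y(\lambda_j),\qquad 2\pi Y(\lambda)=\ell\lambda+\vartheta*\nu(\lambda)-\varepsilon\vartheta(2\lambda).\tag{11}
$$
Uniformly in the configuration, $Y'$ lies between two positive constants, $Y''$ is bounded, and $|Y(\lambda)-\ell\lambda/2\pi|\le1$.

In each row of the matrix $2\pi\,\partial y/\partial\lambda$, the diagonal entry exceeds the sum of the moduli of the others by at least $\ell$. Averaging along a segment shows that any two configurations satisfy
$$
\ell\max_j|\lambda_j-\lambda_j'|\le2\pi\max_j|y_j-y_j'|.\tag{12}
$$
Differentiating (11) also gives
$$
J=n^{N/2}\det(1-\mathsf M)\prod_j2\pi Y'(\lambda_j),\qquad
\mathsf M_{jl}=\frac{\vartheta'(\lambda_j-\lambda_l)-\iota\,\vartheta'(\lambda_j+\lambda_l)}{2\pi nY'(\lambda_j)}.\tag{13}
$$
The entries of $\mathsf M$ are $O(1/n)$, and its absolute row sums are at most a constant less than $1$. So the series $\log\det(1-\mathsf M)=-\sum_p\operatorname{tr}\mathsf M^p/p$ is uniformly dominated by a geometric one. Each trace is a multiple integral against $\nu$. Hence $\log\det(1-\mathsf M)$ is bounded, and it converges when $\ell$ converges and $\nu$ converges weakly.

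Write $Y[\lambda,\lambda']$ for the divided difference of $Y$, and set
$$
B(\lambda,\lambda')=\log\big((\lambda-\lambda')^2+\gamma^2\big)+2\log Y[\lambda,\lambda'],\qquad
\Delta_N(y)=\prod_jy_j^{2\chi}\prod_\alpha(\alpha\cdot y)^2.
$$
Up to a factor independent of the configuration,
$$
\mathcal W\propto\Delta_N(y)\,\frac{\exp(-Nn\,\mathcal A-N\mathcal A_1)}{\det(1-\mathsf M)},\tag{14}
$$
where
$$
\begin{aligned}
\mathcal A&=\tfrac12\int\lambda^2d\nu+\tfrac12\iint B\,d\nu\,d\nu,\\
\mathcal A_1&=\int\Big(\log Y'(\lambda)+2\chi\log Y[\lambda,-\lambda]-\tfrac12B(\lambda,\lambda)-\tfrac\iota2B(\lambda,-\lambda)\Big)d\nu.
\end{aligned}\tag{15}
$$

### 2.3 Two a priori estimates

**Lemma 1.** *If $R$ is a large enough constant, then for both choices of $\mathfrak m$ the configurations with $\max_j|y_j|>R$ carry a fraction at most $e^{-n}$ of $\int\mathcal W\,d\mathfrak m^{\otimes N}$.*

*Proof.* Suppose that $|y_1|=\max_j|y_j|>R$, and replace $y_1$ by $y_1'\in[0,2]$. Particle 1 contributes $O(1/n)$ to each of the other Bethe equations. By (12), applied to the remaining $N-1$ particles, each $\lambda_j$ with $j\ge2$ moves by $O(1/n)$. Therefore $Y'$ changes uniformly by $O(1/n)$.

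We also have $|\lambda_1|\ge c_1|y_1|$, $|\lambda_1'|\le C$ and $|\lambda_j|\le C|y_1|$. So the replacement increases the exponent in (14) by at least $n(c_1y_1^2-C|y_1|)$.

The factors of $\Delta_N$ containing $y_1$ form $p(y_1)^2$, where $p$ is monic of degree $d<n$ and $|p(y_1)|\le(2|y_1|)^n$. The $d$-th difference of $p$ with step $1/n$ equals $d!\,n^{-d}\ge e^{-n}$. Thus $|p|\ge(2e)^{-n}$ at one of any $d+1$ consecutive points of spacing $1/n$. This gives $\int_0^2p^2\,d\mathfrak m\ge e^{-Cn}$ for both measures.

For large $R$ we obtain
$$
\mathcal W(y)\le e^{-c_1ny_1^2}\int_0^2\mathcal W(y_1',y_2,\dots,y_N)\,\mathfrak m(dy_1').
$$
Integrate this, and sum over the $N$ choices of the outermost particle. ∎

**Lemma 2.** *We have $\int\mathcal W\,dI\ge\exp(-Nn\min\mathcal E-o(n^2))$. If $\mathcal C$ is a weakly closed set of measures, the configurations with $\max_j|y_j|\le R$ and $\nu\in\mathcal C$ contribute at most $\exp(-Nn\inf_{\mathcal C}\mathcal E+o(n^2))$ to the sum and to the integral in (10).*

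*Proof.* Since $J\,dk=(2\pi)^NdI$, the Jacobian drops out of the integral. The minimizer $\nu_*$ of $\mathcal E$ is even and has a bounded density of compact support (Lemma 3). Jensen's inequality with respect to $\nu_*^{\otimes N}$ gives the first claim.

For the second, let $\mathcal E_M$ be (7) with $\kappa$ replaced by $\min(\kappa,M)$. On the given configurations,
$$
\log\mathcal W\le-Nn\,\mathcal E_M(\nu)+O(Mn+n\log n).
$$
Their number, or their volume, is $e^{O(n\log n)}$. The measures $\nu$ are supported in a fixed compact interval. On such measures the $\mathcal E_M$ are continuous and increase to $\mathcal E$, so their minima over a closed set increase to the minimum of $\mathcal E$. Let $M\to\infty$. ∎

## 3 The critical length

The functional $\mathcal E$ is the large $N$ energy of Hoppe's integral. It has compact level sets. It is strictly convex, because the Fourier transform $\hat\kappa(p)=2\pi(1-e^{-\gamma|p|})/|p|$ is positive. So it has a unique minimizer $\nu_*$, which is even.

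Put $\Phi(\lambda)=\lambda^2/2+\kappa*\nu_*(\lambda)$. Then
$$
\mathcal E(\nu_*+\zeta)-\mathcal E(\nu_*)=\int\Phi\,d\zeta+\mathcal Q(\zeta),\qquad
\mathcal Q(\zeta)=\frac12\int\frac{1-e^{-\gamma|p|}}{|p|}\,|\hat\zeta(p)|^2dp.\tag{16}
$$
By minimality, the linear term is nonnegative when $\nu_*+\zeta$ is a probability measure of finite energy.

**Lemma 3.** *The support of $\nu_*$ is an interval $[-a,a]$. Its density $\rho$ is analytic and positive in the interior, and vanishes like a square root at $\pm a$. The function $\Phi$ is constant on $[-a,a]$ and strictly larger outside. The even function*
$$
D=2\pi\rho-\vartheta'*\rho\tag{17}
$$
*is strictly decreasing on $[0,a]$ and negative on $[a,\infty)$. Finally $D(\lambda)=\ell_*-\sigma^3\lambda^2+O(\lambda^4)$, with $\ell_*,\sigma>0$ given by (5) and (6).*

In particular, $\nu_*\in\mathcal K_\ell$ exactly when $\ell\ge\ell_*$. The conformal map in the proof and the relation (5) go back to [Ho, KKN]. What we need in addition is the shape of $D$.

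*Proof. The support.* The variational conditions say that $\Phi\ge\Phi_0$ quasi-everywhere for some constant $\Phi_0$, with equality $\nu_*$-almost everywhere. Since $\kappa\ge0$, the support is compact.

The same conditions make $\nu_*$ the logarithmic equilibrium measure in the analytic field $\lambda^2/2+\int\log((\lambda-\lambda')^2+\gamma^2)\,d\nu_*(\lambda')$. By [DKM], such a measure is supported on finitely many intervals, and its density is the square root of the positive part of a real analytic function. So $\rho$ is Hölder continuous and the conditions hold everywhere.

The function $\kappa$ is convex on each half-line, so $\Phi$ is strictly convex off the support. This excludes gaps, and it gives $\Phi>\Phi_0$ outside the support.

*The conformal map.* Let $G(z)=\int(z-\lambda)^{-1}d\nu_*$ and
$$
g(z)=z^2+2i\gamma\big[G(z+i\gamma/2)-G(z-i\gamma/2)\big]=z^2+2\gamma^2z^{-2}+O(z^{-4}).\tag{18}
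$$
Consider $g$ on the first quadrant, slit along $[i\gamma/2,\,a+i\gamma/2]$. It is real on the two axes by symmetry. It is real on both sides of the slit, because there $\operatorname{Im}g=\gamma\Phi'=0$. By the maximum principle, $\operatorname{Im}g>0$ inside.

Compose $g$ with a Riemann map from the upper half-plane that fixes $\infty$. The result maps the half-plane into itself and extends by reflection to an entire function, so it is affine. Hence $g$ is a conformal map onto the upper half-plane, and the Schwarz–Christoffel formula gives
$$
\frac{dz}{dg}=\frac{g-g_2}{2\sqrt{(g-g_1)(g-g_3)(g-g_4)}}.\tag{19}
$$
Here $g_1<g_2<g_3<g_4$ are the images of the upper corner at $i\gamma/2$, the tip of the slit, the lower corner, and the origin.

The values at $\lambda+i\gamma/2$ on the upper and lower sides of the slit satisfy
$$
g_{\rm up}=\lambda^2-\gamma^2/4-\gamma D(\lambda),\qquad g_{\rm low}-g_{\rm up}=4\pi\gamma\rho(\lambda).\tag{20}
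$$
The second relation shows that $\rho>0$ on $[0,a)$. Together with the simple zero of (19) at $g_2$, it gives the square root at $a$.

*The shape of $D$.* On the upper side, (19) gives $0<d\lambda/dg<\frac12(g-g_1)^{-1/2}$. Hence $\lambda<\sqrt{g-g_1}$ and $dg/d\lambda>2\lambda$. By (20), $D'<0$ on $(0,a)$.

For $\lambda\ge a$ we have $D=-\vartheta'*\rho<0$. Since $\int D=0$, it follows that $D(0)>0$. Expanding (19) at $g_1$ gives $D=\ell_*-\sigma^3\lambda^2+O(\lambda^4)$, with
$$
\gamma\ell_*=-g_1-\gamma^2/4,\qquad 1+\gamma\sigma^3=\frac{(g_3-g_1)(g_4-g_1)}{(g_2-g_1)^2}>1.
$$

*The constants.* Write $g_4-g_1=A^2$ and $g_3-g_1=mA^2$. The two sides of the slit have equal length, which gives $g_2-g_1=A^2(1-E/K)$. The side from $i\gamma/2$ to $0$ has length $\gamma/2$, which by Legendre's relation gives $A=\gamma K/\pi$. Comparing (18) and (19) at infinity gives
$$
g_1+g_3+g_4=2g_2,\qquad g_1^2+g_3^2+g_4^2-2g_2^2=12\gamma^2.
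$$
The first of these yields $g_1=A^2(1-m-2E/K)$, and hence (6). The second is then (5).

The left side of (5) has $m$-derivative $3KE(K-E)(E-(1-m)K)/(m(1-m))$, which is positive. So the solution $m$ is unique. ∎

## 4 Large $N$ behaviour of the reunion probabilities

### 4.1 Large deviation tail

We prove Theorem 1. By Lemmas 1 and 2, the denominator of (10) is $\exp(-Nn\min\mathcal E+o(n^2))$.

*Upper bound for the sum.* By Lemma 1 we may assume that $\max_j|y_j|\le R$. In a term with $\mathcal W\ne0$ the lattice points $y_j$ are distinct, and in Models II and III so are their moduli. Every limit point of $\mu$ therefore has density at most $1$. By (11), every limit point of $\nu$ lies in $\mathcal K_\ell$. Apply Lemma 2 to shrinking closed neighbourhoods of $\mathcal K_\ell$. By lower semicontinuity, the sum is at most $\exp(-Nn\min_{\mathcal K_\ell}\mathcal E+o(n^2))$.

*Lower bound for the sum.* Let $\bar\nu$ be the minimizer on $\mathcal K_\ell$. It is even, by convexity. Its image under $\bar Y=(\ell\lambda+\vartheta*\bar\nu)/2\pi$ has density at most $1$. So the $(j-\frac12)/n$ quantiles $\bar y_j$ of this image, chosen symmetrically, are at least $1/n$ apart. Round them up to the lattice, keeping only the positive ones in Models II and III.

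The points $\bar Y^{-1}(\bar y_j)$ solve the resulting Bethe equations up to an error $O(1/n)$. By (12) they are within $O(1/n)$ of the true $\lambda_j$. Hence $\nu\to\bar\nu$, together with its second moment. The points of $\nu$ are at least $c_1/n$ apart, so the logarithmic singularity of $\kappa$ is uniformly integrable. This single term of the sum therefore equals $\exp(-Nn\,\mathcal E(\bar\nu)+o(n^2))$.

This proves the formula for $\phi$. By Lemma 3 and the uniqueness of $\nu_*$, we have $\phi(\ell)=0$ exactly when $\ell\ge\ell_*$.

*The cubic law.* Let $f=(b^2-\lambda^2)_+^{3/2}$ with $b$ small, and let $f_1$ have Fourier transform $|p|\hat f$. Explicitly,
$$
f_1=\tfrac32b^2-3\lambda^2+3|\lambda|\,(\lambda^2-b^2)_+^{1/2},\qquad \int ff_1=\frac1{2\pi}\int|p||\hat f|^2=\frac{3\pi b^6}{8}.\tag{21}
$$
For $|\lambda|\ge b$ we have $-\frac32b^2\le f_1\le0$ and $f_1=O(b^4/\lambda^2)$.

Take $\ell=\ell_*-\sigma^3b^2/2$. Then $D-\ell=\sigma^3f_1/3+O(b^4)$ on $[-b,b]$. If $\nu_*+\zeta\in\mathcal K_\ell$, then $2\pi\zeta-\vartheta'*\zeta\le\ell-D$. Since $\widehat{\vartheta'}=2\pi e^{-\gamma|p|}$, the Cauchy–Schwarz inequality gives
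$$
\int f\,(D-\ell)\le-\int(1-e^{-\gamma|p|})\,\overline{\hat f}\,\hat\zeta\,dp\le\Big(2\mathcal Q(\zeta)\int|p||\hat f|^2\Big)^{1/2}.
$$
By (16) and (21),
$$
\phi(\ell)\ge(1+o(1))\frac{\sigma^6b^6}{96}=(1+o(1))\frac{(\ell_*-\ell)^3}{12\sigma^3}.
$$

For the opposite bound take $\zeta=-\sigma^3f_1/6\pi+\zeta_1$. Here $\zeta_1$ cancels the first term outside $[-a/2,a/2]$, and inside it is the constant that makes $\int\zeta=0$. Thus $\zeta_1=O(b^4)$ in $L^1\cap L^\infty$.

For small $b$, $\nu=\nu_*+\zeta$ is a probability measure on $[-a,a]$. The linear term in (16) vanishes, so $\mathcal E(\nu)-\mathcal E(\nu_*)\le(1+o(1))\sigma^6b^6/96$. Also $\vartheta'*f_1=O(b^4)$, and hence
$$
2\pi\nu-\vartheta'*\nu=D-\sigma^3f_1/3+O(b^4)\le\ell_*-\sigma^3b^2/2+O(b^4).
$$
For $|\lambda|\le2b$ the inequality follows from $f_1\ge\frac32b^2-3\lambda^2$. For $|\lambda|\ge2b$ it follows from $D\le D(2b)$ and $f_1\ge-\frac32b^2$. So $\nu\in\mathcal K_\ell$ for $\ell=\ell_*-\sigma^3b^2/2+Cb^4$, which gives the matching upper bound. ∎

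### 4.2 Double scaling limit

We prove Theorem 2. From now on $\ell=\ell_*+\sigma tn^{-2/3}$.

**Step 1: a determinantal reference gas.** Let $Y_\ell=(\ell\lambda+\vartheta*\nu_*)/2\pi$, and let $u_\ell$ be its inverse. Let $\mu_\ell$ be the image of $\nu_*$ under $Y_\ell$, with density $\varphi_\ell$. By (17),
$$
2\pi\int_0^y(1-\varphi_\ell)=\int_0^{u_\ell(y)}(\ell-D).\tag{22}
$$
So $1-\varphi_{\ell_*}$ is positive except at the origin, where it has a nondegenerate double zero.

With $B$ built from $Y_\ell$, define the even, real analytic potential
$$
V_\ell(y)=\tfrac12u_\ell(y)^2+\int B(u_\ell(y),\lambda)\,d\nu_*(\lambda).\tag{23}
$$
It satisfies $V_\ell(y)-2\int\log|y-y'|\,d\mu_\ell(y')=\Phi(u_\ell(y))$. By Lemma 3, its equilibrium measure is $\mu_\ell$, and it is *one-cut regular*. This means that the support is an interval, the density is positive inside with square root edges, and the variational inequality is strict outside. Write $\mu_*=\mu_{\ell_*}$, with support $[-a_*,a_*]$.

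Fix $X=[-R,R]$, with $R>a_*+1$ as in Lemma 1. We move $R$ by less than $1/n$ so that $\pm R$ lie midway between lattice points. No estimate is affected by this.

For a small $r>0$ and $i=1,2,3$, let $\mathcal B_i$ be the space of bounded analytic functions on the complex neighbourhood of $X$ of radius $i\cdot r$ that are real on the real axis. We write $\|\cdot\|_i$ both for the supremum norm and for its dual norm. By Montel's theorem the inclusion $\mathcal B_3\subset\mathcal B_2$ is compact. Hence sets bounded in $\mathcal B_2^*$ are relatively compact in $\mathcal B_3^*$.

Let $Z^{\rm d}(V)$ and $Z^{\rm c}(V)$ be the integrals of $\Delta_N(y)e^{-n\sum_jV(y_j)}$ over $X^N$, for discrete and continuous $\mathfrak m$. Let $\mathbb P^{\rm d}$ and $\mathbb P^{\rm c}$ be the corresponding probability measures for $V=V_\ell$. Put $\xi=n(\mu-\mu_\ell)$. If $f(a_*\cos\psi)=\sum_{j\ge0}f_j\cos j\psi$, put
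$$
\Sigma(f)=\tfrac14\sum_{j\ge1}jf_j^2.\tag{24}
$$

**Proposition 2.** *(a) For each fixed $f\in\mathcal B_1$, taken even in Models II and III,*
$$
Z^{\rm d}(V_\ell-f/n)\big/Z^{\rm c}(V_\ell-f/n)\to\mathcal F(t).
$$
*(b) There is $\delta_0>0$ such that, for large $n$, under both $\mathbb P^{\rm d}$ and $\mathbb P^{\rm c}$, and for all $f$ with $\|f\|_1\le\delta_0n$,*
$$
\log\mathbb E\,e^{\omega\xi(f)}\le\frac\omega2\Sigma(f)+C\big(1+\|f\|_1+\|f\|_1^3/n\big).\tag{25}
$$

This is proved in Appendix B. The remaining steps transfer (a) to the weight $\mathcal W$.

**Step 2: expansion of the weight.** Consider the following equation for $u\in\mathcal B_3$, with parameters $(\mu,\ell,\varepsilon)\in\mathcal B_3^*\times\mathbb R^2$:
$$
\ell u(y)+\mu\big[\vartheta(u(y)-u(\cdot))\big]-\varepsilon\vartheta(2u(y))=2\pi y.\tag{26}
$$
At $(\mu_*,\ell_*,0)$ it is solved by $u=u_{\ell_*}$. For small $r$, the left side is analytic in all its variables near this point. Its derivative in $u$ there is
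$$
v\mapsto\Big(\ell_*+\int\vartheta'(u(y)-u(y'))\,d\mu_*(y')\Big)v(y)-\int\vartheta'(u(y)-u(y'))\,v(y')\,d\mu_*(y').
$$
Since $\ell_*>0$ and $\vartheta'>0$ on the real axis, a Neumann series inverts this operator when $r$ is small.

The implicit function theorem now gives a solution $u$ that is analytic in $(\mu,\ell,\varepsilon)$. By local uniqueness it is odd when $\mu$ is even. If $\mu$ is the empirical measure of a configuration in $X^N$, then $\lambda_j=u(y_j)$, because (9) has only one solution.

Substitute $\lambda=u(y)$ in (11) and (15), writing $Y[\lambda,\lambda']=\int_0^1Y'(s\lambda+(1-s)\lambda')\,ds$. This makes $\mathcal A$ and $\mathcal A_1$ analytic functions of $(\mu,\ell,\varepsilon)$ near $(\mu_*,\ell_*,0)$.

We next find the first derivative of $\mathcal A$ at $(\mu_\ell,\ell,0)$. Replace $Y[u(y),u(y')]$ by $1/u[y,y']$, and regard $\mathcal A$ as a function of independent variables $\mu$ and $u$. For a probability measure $\mu$ of finite logarithmic energy,
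$$
\mathcal A-\iint\log|y-y'|\,d\mu\,d\mu=\mathcal E(u_\#\mu),\tag{27}
$$
where $u_\#\mu$ is the image measure. When $\mu=\mu_\ell$, the right side is minimal at $u=u_\ell$. So the variation of $u$ does not contribute, and the derivative in the direction $\mu-\mu_\ell$ is $(\mu-\mu_\ell)(V_\ell)$.

Let $\mathcal N$ be the set of configurations in $X^N$ with $\|\xi\|_3\le\delta n$, where $\delta$ is small. On $\mathcal N$, Taylor's formula and (14) give
$$
\mathcal W\propto\Delta_N(y)\,e^{-n\sum_jV_\ell(y_j)}\,e^{T_n},
$$
$$
T_n=\omega\mathcal H(\xi)+\omega\mathcal L(\xi)-\log\det(1-\mathsf M)+O\Big(\frac{1+\|\xi\|_3^2}{n^{2/3}}+\frac{\|\xi\|_3^3}{n}\Big).\tag{28}
$$
Here $\mathcal H$ is $-\frac12$ times the Hessian of $\mathcal A$ in $\mu$ at $(\mu_*,\ell_*,0)$, and $\mathcal L$ is a linear form. Both are bounded on $\mathcal B_3^*$ and independent of $n$.

**Step 3: the quadratic term is strictly dominated.** The form $\mathcal H$ need not be negative, so we must show that $e^{T_n}$ is uniformly integrable. Let
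$$
\Sigma^*(\zeta)=\sup_{f\in\mathcal B_3}\big(\zeta(f)-\tfrac12\Sigma(f)\big).
$$
We claim that for some $\eta>0$,
$$
\mathcal H(\zeta)+2\eta\|\zeta\|_3^2\le\Sigma^*(\zeta)\qquad\text{for all }\zeta\in\mathcal B_3^*.\tag{29}
$$

Take parameters $(\mu,\ell_*,0)$, with $\mu$ a probability measure on $X$ near $\mu_*$, and let $\nu=u_\#\mu$. Extend $f|_X$ to a compactly supported Lipschitz function. Then
$$
(\mu-\mu_*)(f)=(\nu-\nu_*)(f\circ Y)+\nu_*(f\circ Y-f\circ Y_{\ell_*}),
$$
where $2\pi(Y-Y_{\ell_*})=\vartheta*(\nu-\nu_*)$. The form $\mathcal Q$ dominates a multiple of the squared $H^{-1}$ norm, and all supports are bounded. Therefore
$$
\|\mu-\mu_*\|_3^2\le C\,\mathcal Q(\nu-\nu_*)\le C\big(\mathcal E(\nu)-\mathcal E(\nu_*)\big).
$$
Apply this to $\mu=\mu_*+s\zeta$, where $\zeta$ has mass zero and a bounded density compactly supported in $(-a_*,a_*)$. Expanding (27) to second order in $s$ gives
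$$
\mathcal H(\zeta)+2\eta\|\zeta\|_3^2\le-\iint\log|y-y'|\,d\zeta\,d\zeta=\sum_{j\ge1}\frac2j\,\zeta_j^2,\qquad \zeta_j=\zeta(\cos j\psi),
$$
with $\eta$ independent of $\zeta$.

Now let $\zeta$ be any functional with $\Sigma^*(\zeta)<\infty$. Then $\zeta(f)^2\le2\Sigma^*(\zeta)\Sigma(f)$ for all $f$. Hence $\zeta(f)=\sum_{j\ge1}f_j\zeta_j$ and $\Sigma^*(\zeta)=\sum_{j\ge1}2\zeta_j^2/j$. This is the squared $H^{-1/2}$ norm in the variable $\psi$. The densities used above are dense for this norm, and the norm dominates a multiple of $\|\cdot\|_3$. This proves (29).

**Step 4: uniform integrability.** Everything in this step holds under both $\mathbb P^{\rm d}$ and $\mathbb P^{\rm c}$.

If $\|f\|_1\le1$, then $|\xi(f)|\le2n$. So (25) and Markov's inequality give $\mathbb P(|\xi(f)|>x)\le Ce^{-c_1x^2}$ for every $x$. Cauchy's formula, on the curve at distance $3r/2$ from $X$, gives
$$
\|\xi\|_2\le C\oint\big|\xi\big((z-\cdot)^{-1}\big)\big|\,|dz|.
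$$
By Jensen's inequality it follows that
$$
\mathbb E\,e^{c_1\|\xi\|_2^2}\le C.\tag{30}
$$

Put $\mathcal H_\eta=\mathcal H+\eta\|\cdot\|_3^2$. Since $\mathcal H_\eta\le C\|\cdot\|_3^2$, (29) gives an $\eta'\in(0,\frac12)$ such that $\Sigma^*>1+3\eta'$ wherever $\mathcal H_\eta\ge1$. By (30), choose $M$ so that $\mathbb P(\|\xi\|_2>Mx)\le Ce^{-2x^2}$.

The set $\{\|\zeta\|_2\le M,\ \mathcal H_\eta(\zeta)\ge1\}$ has compact closure in $\mathcal B_3^*$. It is therefore covered by finitely many half-spaces
$$
\{\zeta:\ \zeta(f_i)-\tfrac12\Sigma(f_i)>1+3\eta'\}.
$$
By (25) applied to $xf_i$, the probability that $\xi/x$ lies in the $i$-th half-space is at most
$$
\exp\big(-\omega(1+3\eta')x^2+C(1+x+x^3/n)\big).
$$
So there is $\delta_1>0$ such that
$$
\mathbb P\big(\mathcal H_\eta(\xi)\ge x^2\big)\le Ce^{-\omega(1+2\eta')x^2}\qquad\text{for }0<x\le\delta_1n.
$$
We now fix $\delta$ so small that on $\mathcal N$ we have $\mathcal H_\eta(\xi)\le\delta_1^2n^2$ and, by (28), $T_n\le\omega\mathcal H_\eta(\xi)+C$. Then
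$$
\mathbb E\big[e^{(1+\eta')T_n};\mathcal N\big]\le C.\tag{31}
$$

**Step 5: cancellation.** If $\nu\to\nu_*$ weakly along configurations in $X^N$, then $\|\mu-\mu_\ell\|_3\to0$. So on $X^N\setminus\mathcal N$ the measure $\nu$ stays outside a fixed neighbourhood of $\nu_*$. By Lemmas 1 and 2,
$$
\tilde R_N(L)=(1+o(1))\,\frac{Z^{\rm d}(V_\ell)}{Z^{\rm c}(V_\ell)}\;\frac{\mathbb E^{\rm d}[e^{T_n};\mathcal N]}{\mathbb E^{\rm c}[e^{T_n};\mathcal N]}+o(1).\tag{32}
$$
The first ratio tends to $\mathcal F(t)$ by Proposition 2(a).

By (30), $\xi$ is tight in $\mathcal B_3^*$ under both measures. Pass to a subsequence along which both laws converge. For fixed $f$, which in Models II and III may be replaced by its even part,
$$
\frac{\mathbb E^{\rm d}e^{\omega\xi(f)}}{\mathbb E^{\rm c}e^{\omega\xi(f)}}=\frac{Z^{\rm d}(V_\ell-f/n)}{Z^{\rm c}(V_\ell-f/n)}\cdot\frac{Z^{\rm c}(V_\ell)}{Z^{\rm d}(V_\ell)}.\tag{33}
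$$
Since $\mathcal F(t)>0$, this tends to $1$ by Proposition 2(a). With (30), it follows that every $\xi(f)$ has the same limit law under the two measures. So the two limit laws of $\xi$ coincide.

Under both measures $\mathbb P(\mathcal N)\to1$, and $\log\det(1-\mathsf M)$ tends in probability to the same constant. By (28), $T_n$ has the same limit law in both cases. By (31), the two expectations in (32) have the same finite, positive limit. Their ratio therefore tends to $1$, and Theorem 2 follows. ∎

The Corollary is Theorem 2 for Model II.

## 5 Conclusion

For $c$ any fixed multiple of $\sqrt N$, the Douglas–Kazakov transition and its three scaling functions persist when the walkers are allowed to cross. The bound of one particle per site is replaced by the nonlocal bound (8). The critical length is the maximum of the function $D$, and the width of the critical window is set by the curvature of $D$ at that maximum. The cubic law of Theorem 1 matches the left tails $e^{-|t|^3/12}$ of $\mathcal F_2$ and $e^{-|t|^3/24}$ of $\mathcal F_1$.

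Our estimates are not uniform as $\gamma\to0$. If (6) is extrapolated to that regime, the width of the window is of order $(cN)^{-1/9}$, and this reaches the length $1/c$ when $c$ is of order $N^{1/8}$. This suggests that the Tracy–Widom laws hold for $c\gg N^{1/8}$ and fail for smaller $c$. We have not proved either statement.

## Appendix A. Ratio of reunion probabilities at finite $c$

In Model I, (10) also follows from the completeness of the Bethe states [Do] and the norm formula [Ko]. Poisson summation along the Bethe map has recently been used to prove such norm formulas on alcoves [vD, Pl]. To treat our three models together we give a direct argument of the same kind. It extends the contour integral formula for the line in [TW].

Let $W$ be the group of permutations in Model I, and of signed permutations otherwise. Let $\operatorname{sg}(w)$ be the product of the signs of $w$ in Model II, and $1$ otherwise. The domain $\Omega=\{0<x_1<\dots<x_N<L\}$ is fundamental for $W\ltimes\Lambda\mathbb Z^N$, and $0<\alpha\cdot x<\Lambda$ on it. Put
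$$
\mathsf C(k)=\prod_\alpha\Big(1-\frac{ic}{\alpha\cdot k}\Big),\qquad
\Psi_k(x)=\sum_{w\in W}\operatorname{sg}(w)\,\mathsf C(wk)\,e^{iwk\cdot x},\qquad
S(v)=\frac{v-ic}{v+ic}.
$$
The function $\Psi_k\prod_\alpha(\alpha\cdot k)$ is odd under the reflection in each $\alpha$, so $\Psi_k$ is entire in $k$. When $I\in(\mathbb Z+\varrho)^N$, $\Psi_k$ satisfies the boundary conditions and $H\Psi_k=\frac12|k|^2\Psi_k$ [LL, Ga]. Define
$$
\hat P_\tau(x,y)=\sum_{I\in(\mathbb Z+\varrho)^N}\frac{\Psi_k(x)}{\mathsf C(k)}\,\frac{e^{-ik\cdot y-\tau|k|^2/2}}{J}.\tag{A.1}
$$

We have $\mathsf C(wk)/\mathsf C(k)=\prod S(\alpha\cdot k)^{-1}$, where the product is over those $\alpha$ for which $w\alpha\cdot x<0$ on $\Omega$. So the summand is a Schwartz function of $I$. For $p\in\mathbb Z^N$, (9) gives
$$
\exp\Big(2\pi i\sum_jp_j(I_j-\varrho)\Big)=e^{i\Lambda p\cdot k}\prod_\alpha S(\alpha\cdot k)^{\alpha\cdot p}.
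$$
Poisson summation therefore turns (A.1) into a sum over the images $x'=w^{-1}x+\Lambda p$:
$$
\hat P_\tau(x,y)=\sum_{w,p}\operatorname{sg}(w)\int_{\mathbb R^N}\frac{dk}{(2\pi)^N}\,e^{ik\cdot(x'-y)-\tau|k|^2/2}\prod_\alpha S(\alpha\cdot k)^{\lfloor\alpha\cdot x'/\Lambda\rfloor}.\tag{A.2}
$$

Whenever the exponent $\lfloor\alpha\cdot x'/\Lambda\rfloor$ is nonzero, it has the sign of $\alpha\cdot(x'-y)$. The function $S$ is analytic and bounded by $1$ in the upper half-plane, and so is $S^{-1}$ in the lower one. We may thus shift $k$ by $i(x'-y)/\tau$. This bounds each term by the free Gaussian kernel at $x'-y$. The term with $x'=x$ equals that kernel, and all other images lie outside $\Omega$.

It follows that $\hat P_\tau f\to f$ uniformly as $\tau\to0$, for $f\in C_c(\Omega)$. By (A.1), $e^{-sH}\hat P_\tau f=\hat P_{\tau+s}f$. Letting $\tau\to0$ gives $\hat P_s=P^L_s$.

As $L\to\infty$, $P^L_\tau\to P^\infty_\tau$ by the Feynman–Kac formula, and only the terms with $p=0$ remain in (A.2). So $P_\tau^\infty$ is (A.1) with the sum replaced by $\int dI$.

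Averaging (A.1) over $W$ gives
$$
P_1^L(x,x)=\frac1{|W|}\sum_I\frac{|\Psi_k(x)|^2}{|\mathsf C(k)|^2}\,\frac{e^{-|k|^2/2}}{J},
$$
and likewise for $P_1^\infty$.

The part of $\Psi_k(x)$ of degree $d$ in $x$ is a polynomial in $k$ of degree at most $d$. Its terms of degree $d$ in $k$ do not depend on $c$. In Models I and III this gives $\Psi_k(0)=|W|$. In Model II, $\Psi_k$ is odd in each $k_j$, so its lowest term is $|W|\,i^N\prod_jk_jx_j$.

Since $|\mathsf C(wk)/\mathsf C(k)|=1$, Taylor's formula bounds $|\Psi_k(\epsilon x)/\mathsf C(k)|$ by $|W|(\epsilon|k||x|)^{\chi N}$. Dominated convergence in (3) now gives (10). ∎

In Model II, the ratio in (3) is the probability of staying below $L$ for independent three-dimensional Bessel bridges with endpoints of order $\epsilon$, mixed over permutations of the endpoints and reweighted by (2). On $[\tau,1-\tau]$ these bridges converge in total variation to excursions. Outside this interval their heights and collision local times tend to $0$ in probability as $\tau\to0$, uniformly for small $\epsilon$ up to an error $O(\epsilon)$. Hence $\tilde R_N(L)=\Pr(H_N\le L)$.

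## Appendix B. The determinantal reference gas

We prove Proposition 2. In Models II and III we may assume that $f$ is even, since passing to the even part preserves $\xi(f)$ and does not increase $\Sigma(f)$ or $\|f\|_1$. Put
$$
V=V_\ell-f/n,\qquad s=n^{-2/3}+\|f\|_1/n,
$$
so that $\|V-V_{\ell_*}\|_1\le Cs$.

### B.1 Known asymptotics

We use two standard facts for $V$ in a small ball of $\mathcal B_1$ about the one-cut regular potential $V_{\ell_*}$.

**(i)** The equilibrium measure $\mu_V$ remains one-cut regular [KM]. Its density is $\varphi_V=h_V\sqrt{(y-a_-)(a_+-y)}$, where $a_\pm$ and the analytic function $h_V$ depend smoothly on $V$. Differentiating the variational equation gives $\frac d{d\theta}\mu_{V-\theta f}(f)\big|_{\theta=0}=\Sigma_V(f)$, where $\Sigma_V$ is (24) for the interval $[a_-,a_+]$.

**(ii)** Let $p_j$ be the monic orthogonal polynomials for $e^{-nV}dy$ on $X$, with squared norms $\mathsf h_j$. Put
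$$
\mathsf g(z)=\int\log(z-y)\,d\mu_V(y),\qquad \beta(z)=\Big(\frac{z-a_+}{z-a_-}\Big)^{1/4},
$$
and let $l$ be the value of $2\operatorname{Re}\mathsf g-V$ on the support. For $z\notin[a_-,a_+]$ outside fixed discs about $a_\pm$, [DKMVZ] gives
$$
p_n\,e^{-n\mathsf g}=\frac{\beta+\beta^{-1}}2+O(\mathsf e),\qquad
\frac{p_{n-1}}{\mathsf h_{n-1}}\,e^{-n(\mathsf g-l)}=\frac{\beta^{-1}-\beta}{4\pi}+O(\mathsf e),\tag{B.1}
$$
where $\mathsf e=n^{-1}+\exp(-c_1n\operatorname{dist}(z,[a_-,a_+]))$.

The errors are uniform over the ball, because the same lenses and discs serve for every $V$ in it. This uniformity is written out in [KSSV], where convexity of $V$ is assumed in order to ensure one-cut regularity.

### B.2 A Fredholm determinant

Let $\pi_j=p_j/\sqrt{\mathsf h_j}$. By Andréief's identity, $Z^{\rm d}(V)/Z^{\rm c}(V)$ is the Gram determinant, for the lattice measure $e^{-nV}d\mathfrak m$, of the $\pi_j$ with $j<n$. Only odd $j$ occur in Model II, and only even $j$ in Model III.

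We now follow [BL]. Let $\Gamma_+$ run from $-R$ to $R$ in the upper half-plane, symmetrically about the imaginary axis, and let $\Gamma_-$ be its complex conjugate. Put $q=e^{2\pi i(nz-\varrho)}$. For analytic $F$, the residue theorem gives
$$
\int_XF\,d\mathfrak m-\int_XF\,dy=\sum_\pm\int_{\Gamma_\pm}F\,\frac{q^{\pm1}}{1-q^{\pm1}}\,dz.
$$
Define
$$
\mathsf k(z,z')=e^{-n(\mathsf g(z)+\mathsf g(z')-l)}\sum_{j<n}\pi_j(z)\pi_j(z'),\qquad
\mathsf w=e^{n(2\mathsf g-V-l)}\frac{q^{\pm1}}{1-q^{\pm1}}\ \text{ on }\Gamma_\pm.
$$
Then $Z^{\rm d}/Z^{\rm c}=\det(1+\mathsf T)$. In Model I, $\mathsf T$ has kernel $\sqrt{\mathsf w(z)}\,\mathsf k(z,z')\sqrt{\mathsf w(z')}$ on $\Gamma_+\cup\Gamma_-$. In Models II and III it acts on $\Gamma_+$ alone, with $\mathsf k(z,z')$ replaced by $\mathsf k(z,z')\mp\mathsf k(z,-z')$. The upper sign belongs to Model II.

### B.3 Choice of contour

Near the origin, in the upper half-plane,
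$$
\mathsf w=\frac{e^{i\Theta+in\Xi(z)}}{1-q},\qquad \Xi(z)=2\pi\int_0^z(1-\varphi_V),\qquad \Theta=2\pi\big(n\mu_V([0,\infty))-\varrho\big).
$$
Also $\mathsf w(\bar z)=\overline{\mathsf w(z)}$. By (22) and (i), there is $x_0>0$ such that for $|x|\le x_0$ and $0<v\le x_0$,
$$
\operatorname{Im}\Xi(x+iv)\ge v\,(c_1x^2-Cs-Cv^2).\tag{B.2}
$$

For $V=V_{\ell_*}$ the density is continuous. So as $v\to0$, uniformly for $x\in X$,
$$
\operatorname{Re}(V+l-2\mathsf g)(x+iv)+2\pi v=\operatorname{Re}(V+l-2\mathsf g)(x)+2\pi v\big(1-\varphi_{\ell_*}(x)+o(1)\big).
$$
Hence, for any small enough $v_0$, the left side is positive for $v=v_0$ and $x_0\le|x|\le R$. It is also positive on the segments $[\pm R,\pm R+iv_0]$. By continuity the same holds for all our $V$, once $\delta_0$ is small.

Put $h=1/(ns)$. Then $h^2\le s$ and $nh\ge1$. Let $\Gamma_+$ be the graph of
$$
v(x)=\min\big(v_0,\ h+\epsilon_0(|x|-M\sqrt s)_+\big),
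$$
completed by the two vertical segments. We choose the constants in the following order: $\epsilon_0$ small and $M$ large in terms of (B.2), then $v_0\le\epsilon_0x_0/2$ small, then $\delta_0$ so small that $M\sqrt s\le x_0/2$.

On $\Gamma_+$ we have $|1-q|\ge c_1$, because $nh\ge1$ and because $q<0$ on the vertical segments. It follows that
$$
|\mathsf w|\le Ce^{-c_1n(|x|-M\sqrt s)_+^3}\ \text{ for }|x|\le x_0,\qquad |\mathsf w|\le Ce^{-c_1n}\ \text{ elsewhere}.\tag{B.3}
$$
The Christoffel–Darboux formula and (B.1), with Cauchy's estimate when $|z-z'|<h/2$, give
$$
|\mathsf k(z,z')|\le\frac{C}{h+|z-z'|}\qquad\text{on }\Gamma_+\cup\Gamma_-.\tag{B.4}
$$

By (B.3), $\mathsf w$ is bounded and $\int|\mathsf w||dz|\le C\sqrt s$. So $|\operatorname{tr}\mathsf T|$ and $\|\mathsf T\|_{\rm HS}^2$ are at most $C\sqrt s/h=Cns^{3/2}\le C(1+\|f\|_1)$. Therefore
$$
\frac{Z^{\rm d}(V)}{Z^{\rm c}(V)}\le\exp\big(|\operatorname{tr}\mathsf T|+\tfrac12\|\mathsf T\|_{\rm HS}^2\big)\le e^{C(1+\|f\|_1)}.\tag{B.5}
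$$

### B.4 Proof of part (a)

Fix $f$, and put $z=\varsigma w$ with $\varsigma=(\sigma n^{1/3}u_\ell'(0))^{-1}$. Since $sn^{2/3}\to1$, the rescaled contour $\Gamma_+$ converges to a fixed contour $\Gamma$ in the upper half-plane. By (22), (i) and Lemma 3,
$$
n\,\Xi(\varsigma w)\to tw+w^3/3.
$$
By (B.1), the leading term of $\mathsf k(z,z')$ is
$$
\frac{\beta(z)/\beta(z')-\beta(z')/\beta(z)}{4\pi(z-z')}.
$$
Here $\beta\to e^{\pm i\pi/4}$ in the two half-planes. So for $w,w'$ in the upper half-plane,
$$
\varsigma\,\mathsf k(\pm\varsigma w,\pm\varsigma w')\to0,\qquad \varsigma\,\mathsf k(\varsigma w,-\varsigma w')\to\frac{i}{2\pi(w+w')}.
$$
By (B.3), (B.4) and Hadamard's inequality, we may pass to the limit in the Fredholm series.

Let $\mathsf S$ be the operator on $\Gamma$ with kernel $\frac{i}{2\pi(w+w')}$ and weight $e^{i(tw+w^3/3)}$. Writing $i/(w+w')=\int_0^\infty e^{i(w+w')x}dx$ shows that $\mathsf S$ and $\mathsf A_t$ are products of the same two Hilbert–Schmidt operators, in opposite orders. So they have the same Fredholm determinants.

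In Model I the limiting operator has off-diagonal blocks $e^{\pm i\Theta}\mathsf S$, and its determinant is $\det(1-\mathsf A_t^2)$ for every $\Theta$. In Models II and III we have $e^{i\Theta}=1$, and the limit is $\det(1\mp\mathsf A_t)$. By (1), this proves (a).

### B.5 Proof of part (b)

Let $\mathsf P$ be the projection in $L^2(X,e^{-nV}dy)$ onto polynomials of degree less than $n$. Let $\Pi$ be the identity in Model I, and the projection onto odd or even functions in Model II or III. In the continuous gas with potential $V$, the mean of $\sum_jf(y_j)$ is $\operatorname{tr}\big(\Pi\mathsf Pf(y)\big)$.

By the three-term recurrence, multiplication by $y$ differs from $\mathsf Py\mathsf P+\mathsf P^\perp y\mathsf P^\perp$ by a bounded operator of rank two. Cauchy's formula and the resolvent identity then give
$$
\operatorname{tr}\big(\Pi\mathsf Pf(y)\big)=\omega\sum_{p_n(x)=0}f(x)+O(\|f\|_1)=N\mu_V(f)+O(\|f\|_1).
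$$
In Models II and III the factor $\omega=\frac12$ arises because the reflection $y\mapsto-y$ exchanges the eigenvectors of $\mathsf Py\mathsf P$ in pairs. The second equality follows from (B.1), on a contour at a fixed distance from $X$.

Apply this with the potentials $V_\ell-\theta f/n$, and integrate over $0\le\theta\le1$. By (i),
$$
\log\mathbb E^{\rm c}e^{\omega\xi(f)}=\frac\omega2\Sigma(f)+O\big(\|f\|_1+s\|f\|_1^2\big).
$$
Since $s\|f\|_1^2\le C(\|f\|_1+\|f\|_1^3/n)$, this is (25) for the continuous gas. The discrete case follows from (33), (B.5) and part (a) with $f=0$. ∎

## References

[BGK] G. Borot, A. Guionnet, K. K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, *Int. Math. Res. Not.* (2015).

[BL] J. Baik, Z. Liu, Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes, *Int. Math. Res. Not.* (2014); arXiv:1212.4467.

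[DK] M. R. Douglas, V. A. Kazakov, Large $N$ phase transition in continuum QCD$_2$, *Phys. Lett. B* 319 (1993).

[DKM] P. Deift, T. Kriecherbauer, K. T-R McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, *J. Approx. Theory* 95 (1998).

[DKMVZ] P. Deift, T. Kriecherbauer, K. T-R McLaughlin, S. Venakides, X. Zhou, Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory, *Comm. Pure Appl. Math.* 52 (1999).

[Do] T. C. Dorlas, Orthogonality and completeness of the Bethe ansatz eigenstates of the nonlinear Schroedinger model, *Comm. Math. Phys.* 154 (1993).

[FFP] D. Flassig, A. Franca, A. Pritzel, Large-$N$ ground state of the Lieb–Liniger model and Yang–Mills theory on a two-sphere, arXiv:1508.01515.

[FMS] P. J. Forrester, S. N. Majumdar, G. Schehr, Non-intersecting Brownian walkers and Yang–Mills theory on the sphere, *Nucl. Phys. B* 844 (2011); arXiv:1009.2362.

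[FS] P. L. Ferrari, H. Spohn, A determinantal formula for the GOE Tracy–Widom distribution, *J. Phys. A* 38 (2005).

[Ga] M. Gaudin, Boundary energy of a Bose gas in one dimension, *Phys. Rev. A* 4 (1971).

[GMN] A. Gorsky, A. Milekhin, S. Nechaev, Two faces of Douglas–Kazakov transition: from Yang–Mills theory to random walks and beyond, arXiv:1604.06381.

[GS] A. A. Gerasimov, S. L. Shatashvili, Higgs bundles, gauge theories and quantum groups, *Comm. Math. Phys.* 277 (2008).

[GV] F. Götze, M. Venker, Local universality of repulsive particle systems and random matrices, *Ann. Probab.* 42 (2014).

[Ho] J. Hoppe, *Quantum theory of a massless relativistic surface and a two-dimensional bound state problem*, Ph.D. thesis, MIT (1982).

[KKN] V. A. Kazakov, I. K. Kostov, N. Nekrasov, D-particles, matrix integrals and KP hierarchy, *Nucl. Phys. B* 557 (1999).

[KM] A. B. J. Kuijlaars, K. T-R McLaughlin, Generic behavior of the density of states in random matrix theory and equilibrium problems in the presence of real analytic external fields, *Comm. Pure Appl. Math.* 53 (2000).

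[Ko] V. E. Korepin, Calculation of norms of Bethe wave functions, *Comm. Math. Phys.* 86 (1982).

[KSSV] T. Kriecherbauer, K. Schubert, K. Schüler, M. Venker, Global asymptotics for the Christoffel–Darboux kernel of random matrix theory, arXiv:1401.6772.

[Li] K. Liechty, Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials, *J. Stat. Phys.* 147 (2012).

[LL] E. H. Lieb, W. Liniger, Exact analysis of an interacting Bose gas I, *Phys. Rev.* 130 (1963).

[LM] T. Lévy, M. Maïda, On the Douglas–Kazakov phase transition, arXiv:1503.00502.

[LW] K. Liechty, D. Wang, Nonintersecting Brownian motions on the unit circle, *Ann. Probab.* 44 (2016); arXiv:1312.7390.

[Pl] Plancherel formula for repulsive Robin Laplacians on Weyl alcoves and discrete Fourier transform for Macdonald spherical functions, preprint, arXiv:2612.35784.

[QR] J. Quastel, C. A. Rodriguez, Airy path integral representation for the Kadomtsev–Petviashvili equation, arXiv:2611.31500.

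[SMCF] G. Schehr, S. N. Majumdar, A. Comtet, P. J. Forrester, Reunion probability of $N$ vicious walkers: typical and large fluctuations for large $N$, *J. Stat. Phys.* 150 (2013); arXiv:1210.4438.

[St] J.-M. Stéphan, Free fermions at the edge of interacting systems, *SciPost Phys.* 6 (2019); arXiv:1901.02770.

[TW] C. A. Tracy, H. Widom, The dynamics of the one-dimensional delta-function Bose gas, *J. Phys. A* 41 (2008).

[vD] J. F. van Diejen, Gaudin's determinantal norm formula and Hall–Littlewood polynomials, arXiv:2611.30987.

[YY] C. N. Yang, C. P. Yang, Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction, *J. Math. Phys.* 10 (1969).
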